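# Lexicographic Lipschitz Bandits with Infinite Local Trade-off: Optimal Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Lipschitz bandits with $m$ lexicographically ordered objectives. Existing guarantees need a finite local trade-off $\lambda_*$, yet $\lambda_*$ is infinite already for the payoffs $(-x^2,x)$. We replace the linear trade-off inequality by a concave gauge and prove three results. First, for every choice of gauges and every uncountable compact arm space, we determine the attainable regret rates up to logarithmic factors. For the gauge $s^\theta$ in dimension $d$, the optimal regret exponent is $1-\theta^{m-2}/(d+2+\theta^{m-2}(1-\theta))$. Second, for $m\ge3$ we give an algorithm that knows nothing about the trade-off. Its regret is $\widetilde O(T^{(d+1)/(d+2)})$ when $\lambda_*<\infty$, and $\widetilde O(T^{1-\alpha(\theta)})$ under the gauge $s^\theta$, where $\alpha(\theta)\sim\theta^{\varphi_m}/(d+2)$ as $\theta\to0$. Here $\varphi_m$ is the positive root of $\varphi^2=(m-2)\varphi+\lfloor(m-1)/2\rfloor$, which is the golden ratio for three objectives. Neither the power $\varphi_m$ nor the constant can be improved. Third, we prove that a gauge is necessary: if the last objective is unrestricted, a closed class of instances admits a sublinear rate only if it obeys one.

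**Keywords:** Multiobjective Online Learning, Lipschitz Bandits, Lexicographic Order, Adaptation

## 1 Introduction

In a bandit problem, a learner picks one arm per round and sees only the noisy payoff of that arm. When the payoff has several components of unequal importance, such as safety and efficiency, it is natural to rank them. Let $\mu(x)=(\mu^1(x),\dots,\mu^m(x))$ be the expected payoff of arm $x$. An arm $x_*$ is **lexicographically optimal** if it maximizes $\mu^1$, maximizes $\mu^2$ among the maximizers of $\mu^1$, and so on. With $\Delta^i(x)=\mu^i(x_*)-\mu^i(x)$, the regret in objective $i$ is

$$R^i(T)=\mathrm E\sum_{t=1}^T\Delta^i(x_t).$$

Xue et al. (2025) studied this model on metric arm spaces. Their analysis rests on the **local trade-off** $\lambda_*$, the least $\lambda$ such that

$$-\Delta^i(x)\le\lambda\max_{j<i}\Delta^j(x)\qquad\text{for all arms }x\text{ and all }i\ge2.\tag{1}$$

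Given an upper bound on $\lambda_*$, they match the single-objective rate in $T$. Without one, they obtain a slower rate, and only for $m=2$.

This leaves three questions. **a)** What happens when $\lambda_*=\infty$? This is the usual case for smooth payoffs. If $x_*$ is interior to a Euclidean domain, then $\nabla\mu^1(x_*)=0$, so (1) fails whenever $\nabla\mu^2(x_*)\ne0$. **b)** What does it cost to know nothing about the trade-off, not even its shape? **c)** Is a condition resembling (1) needed at all?

To answer them, we replace the right side of (1) by $\lambda\,\omega_i(\max_{j<i}\Delta^j(x))$ for a concave gauge $\omega_i$. The main example is $\omega_i(s)=s^\theta$. Every instance with real-analytic or semialgebraic payoffs on a cube satisfies this condition for some $\theta>0$, but $\theta$ depends on the unknown payoffs. Our contributions are as follows.

- We characterize the attainable rates, up to logarithmic factors, for all gauges and all uncountable compact metric spaces (Theorems 1 and 2).
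- We determine the price of not knowing $\theta$ (Theorems 3 and 4). Write the regret as $T^{1-\alpha}$. For $m\ge3$ and $\theta\to0$, the best $\alpha$ falls from $\theta^{m-2}/(d+2)$ to $\theta^{\varphi_m}/(d+2)$, where
$$\varphi_m=\frac{m-2+\sqrt{(m-2)^2+4\lfloor(m-1)/2\rfloor}}{2}.\tag{2}$$
Thus $\varphi_3=(1+\sqrt5)/2$ and $\varphi_4=1+\sqrt2$.
- We show that a trade-off gauge is necessary and sufficient for a sublinear rate (Theorem 5).

| Trade-off | $m$ | $\alpha$ | Source |
|---|---|---|---|
| linear, $\lambda$ known | any | $1/(d+2)$ | Xue et al. (2025) |
| linear, $\lambda$ unknown | 2 | $2/(3d+6)$ | Xue et al. (2025) |
| linear, $\lambda$ unknown | any | $1/(d+2)$ | Corollary 1 |
| no condition | 2 | $1/(d+3)$ | Corollary 1 |
| $s^\theta$, $\theta$ known | any | $\theta^{m-2}/(d+2+\theta^{m-2}(1-\theta))$ | Corollary 1 |
| $s^\theta$, $\theta$ unknown | $\ge3$ | $\sim\theta^{\varphi_m}/(d+2)$ as $\theta\to0$ | Theorems 3, 4 |

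The first two rows use a zooming dimension and are explicit in $\lambda$. The other rows use the dimension of the arm space and allow an instance-dependent constant. Our lower bounds hold despite this allowance.

## 2 Preliminaries

### 2.1 Learning Setting

The arm space $(\mathcal X,\mathcal D)$ is a known compact metric space of diameter at most 1, and $m\ge2$. Let $\mathcal L$ be the set of 1-Lipschitz real functions on $\mathcal X$. An **instance** is an element $\mu\in\mathcal L^m$. Its **value** is $v(\mu)=\mu(x_*)$, and its **gap vectors** are $\Delta(x)=v(\mu)-\mu(x)\in[-1,1]^m$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the supremum norm.

In round $t$ the learner plays $x_t$ and observes $\mu(x_t)$ plus noise. Upper bounds allow any noise with conditionally 1-sub-Gaussian coordinates. Lower bounds use independent standard Gaussian noise. Put $R(T;\mu)=\max_iR^i(T)$.

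A **rate** is a nondecreasing function $f:[1,\infty)\to[1,\infty)$. Following Kleinberg et al. (2019), an algorithm **attains** $f$ on a class of instances if each $\mu$ in the class has a constant $C_\mu$ with $R(T;\mu)\le C_\mu f(T)$ for all $T$. The notation $\widetilde O$ hides such constants and powers of $\ln T$.

Under Gaussian noise, the Kullback–Leibler divergence between the laws of the history under $\mu$ and $\nu$ is $\frac12\mathrm E_\mu\sum_t\|\mu(x_t)-\nu(x_t)\|_2^2$ (Lattimore and Szepesvári, 2020, Chapter 15). Each $\mu^i$ has oscillation at most 1. Hence, by Pinsker's inequality, the mean payoff $M_T(\mu)=\mathrm E_\mu\frac1T\sum_t\mu(x_t)$ of any fixed algorithm satisfies

$$\|M_T(\mu)-M_T(\nu)\|\le(1+\sqrt{mT})\,\|\mu-\nu\|.\tag{3}$$

### 2.2 Trade-off Gauges

A **gauge** is a concave nondecreasing function $[0,\infty)\to[0,1]$ that equals 0 at 0 and equals 1 on $[1,\infty)$. A **profile** $\omega=(\omega_2,\dots,\omega_m)$ is a list of gauges in which all but possibly the last are continuous. A vector $\delta\in\mathbb R^m$ **obeys** $(\omega,\lambda)$ if

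$$\delta^1\ge0\qquad\text{and}\qquad-\delta^i\le\lambda\,\omega_i\big(\max_{j<i}\delta^j\big)\quad(2\le i\le m).\tag{4}$$

If $\delta$ obeys $(\omega,\lambda)$, then so does every $\delta'\ge\delta$. Let $\lambda_\omega(\mu)$ be the least $\lambda\ge0$ for which all gap vectors of $\mu$ obey $(\omega,\lambda)$, and let

$$\mathcal M(\omega)=\{\mu\in\mathcal L^m:\lambda_\omega(\mu)<\infty\}.$$

We write $\mathcal M_\theta$ when every gauge is $\min\{s,1\}^\theta$. Thus $\mathcal M_1$ is the class with $\lambda_*<\infty$. The gauge $\mathbb I(s>0)$, which we identify with the exponent 0, places no restriction on its objective.

Define $w_1(r)=\min\{r,1\}$ and $w_i=\omega_i\circ w_{i-1}$. These are gauges, $w_{m-1}$ is continuous, and $w_1\le\dots\le w_m$. We will often use that every gauge $w$ satisfies $w(ts)\le t\,w(s)$ for $t\ge1$.

### 2.3 Packing Numbers and Packing Dimension

An $r$-packing is a set with pairwise distances at least $r$. For nonempty $Y\subseteq\mathcal X$, let $P_Y(r)$ be the largest size of an $r$-packing of $Y$, and define

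$$\Psi_Y(T)=\inf_{r>0}\Big\{T\,w_{m-1}(r)+\frac{P_Y(r)\,w_m(r)}{r^2}\Big\}.\tag{5}$$

This quantity is nondecreasing in $Y$ and $T$, with $0<\Psi_Y(T)\le T$ and $\Psi_Y(2T)\le2\Psi_Y(T)$. Multiplying $r$ by $t\ge1$ multiplies the first term by at most $t$ and the second by at most $1/t$. Taking the larger of two radii, and rescaling $r$ by $c^{-1/2}$, give respectively

$$\Psi_{Y\cup Y'}\le\Psi_Y+\Psi_{Y'},\qquad\Psi_Y(cT)\le\sqrt c\,\Psi_Y(T)\quad(0<c\le1).\tag{6}$$

For $d\ge0$, call $\mathcal X$ **$d$-decomposable** if it is a countable union of sets $Y$ with $P_Y(r)=O(r^{-d})$ as $r\to0$. The infimum $d_p$ of such $d$ is the packing dimension of fractal geometry (Falconer, 2003). It is at most the covering dimension, and it is the usual dimension for a cube. An uncountable space is never 0-decomposable.

## 3 Related Work

### 3.1 Lipschitz Bandits

For one objective, Kleinberg et al. (2019) found the optimal regret exponent of every compact metric space. We borrow their idea of nesting hard instances in shrinking balls, so that one instance is hard at infinitely many horizons. Locatelli and Carpentier (2018) and Hadiji (2019) showed that adapting to unknown smoothness has a polynomial price. In our problem the smoothness is known, and the price comes from the interaction of the objectives.

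### 3.2 Multiobjective Bandits

Tekin and Turgay (2018) proved an $\widetilde O(T^{(d+2)/(d+3)})$ bound for two ordered objectives, finitely many arms and $d$-dimensional contexts. Hüyük and Tekin (2021) proved upper and lower bounds of order $T^{2/3}$ for finitely many arms. Their upper bound charges each arm only in the first objective where it is suboptimal.

The closest work is Xue et al. (2025). The objective-by-objective filter in our Algorithm 1 is theirs, with new tolerances and an early stop. Later gap-free bounds for finitely many arms and for low-rank models keep a linear trade-off condition (Xue et al., 2026a,b).

### 3.3 Stability in Lexicographic Optimization

Diana et al. (2021) observed that lexicographic optima are unstable under small errors. For the order that sorts coordinates before comparing them, Abernethy et al. (2024) showed that exponential-loss minimizers converge quickly in two coordinates but can converge arbitrarily slowly in the others. Those results concern particular procedures. Theorem 5 gives a condition that is necessary for every learning algorithm.

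## 4 Gauge-dependent Lexicographic Lipschitz Bandits

In this section the profile $\omega$ is known and $\lambda_\omega(\mu)$ is not.

### 4.1 Algorithm

Our algorithms run in epochs $j=1,2,\dots$ of length $n=2^j$. Any procedure in progress is abandoned when its epoch ends.

For $W\subseteq\mathcal X$ and $r\le1$, the procedure $\mathrm{Estimate}(W,r)$ takes a maximal $r$-packing of $W$ and plays each of its points $\lceil6r^{-2}\ln n\rceil$ times. It assigns to each $x\in W$ the empirical mean $\hat\mu(x)$ of a packing point within distance $r$. This takes at most $8P_W(r)r^{-2}\ln n$ rounds.

An empirical mean errs by more than $r$ with conditional probability at most $2mn^{-3}$, and an epoch computes at most $n$ of them. So with probability at least $1-2mn^{-2}$, every completed call in the epoch satisfies

$$\|\hat\mu(x)-\mu(x)\|\le2r\qquad(x\in W).\tag{7}$$

Call such an epoch **clean**. The other epochs add at most $\sum_j2m2^{-j}=2m$ to the regret, and we ignore them from now on.

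**Algorithm 1** Gauge-based Elimination under Lexicographic Ordering (GELO)

*Input:* arm set $W$, profile $\omega$, $\lambda\ge1$, accuracy $\varepsilon\in(0,1]$.

1. Set $S=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\tau_i(r)=(4\lambda)^iw_i(r)$.
2. For $s=0,\dots,S$:
   - Set $r=2^{S-s}\varepsilon$ and run $\mathrm{Estimate}(W,r)$.
   - For $i=1,\dots,m$, replace $W$ by $\{x\in W:\hat\mu^i(x)\ge\max_W\hat\mu^i-\tau_i(r)\}$.
3. Play a maximizer of $\hat\mu^m$ over $W$ for the rest of the epoch.

The attainable rates are governed by the following condition on a rate $f$.

> **(C)** $\mathcal X$ is a countable union of nonempty sets $Y$, each satisfying $\Psi_Y(T)=O(f(T))$.

**Theorem 1** *Suppose that (C) holds, and let $\ell_T=\ln(eT)$. For every rate $h$ tending to infinity, the rate $h(T)\,\ell_T\,f(T/\ell_T)$ is attainable on $\mathcal M(\omega)$. In particular, $\ell_T^2f(T)$ is attainable.*

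**Remark 1** The two terms of (5) use different gauges. Exploring at accuracy $r$ costs $w_m(r)$ per round. The final arm costs only $w_{m-1}(r)$, because no later objective requires a tolerance in the last one.

### 4.2 Analysis

**Lemma 1** *Suppose that the epoch is clean, $x_*\in W$ and $\lambda\ge\lambda_\omega(\mu)$. At any time in the epoch, the regret accumulated by GELO in each objective is at most*

$$64(4\lambda)^m\Big(n\,w_{m-1}(\varepsilon)+\frac{P_W(\varepsilon)\,w_m(\varepsilon)}{\varepsilon^2}\ln n\Big).$$

**Proof.** Fix a stage that begins with $x_*\in W$. We show by induction on $i$ that $x_*$ survives filter $i$ and that all survivors have $\Delta^i\le2\tau_i$.

For $i=1$, Eq. (7) gives $\hat\mu^1(x)-\hat\mu^1(x_*)\le4r\le\tau_1$. For $i\ge2$, an arm $x$ that survived the earlier filters has $\max_{j<i}\Delta^j(x)\le2\tau_{i-1}$. By (4) and (7),

$$\hat\mu^i(x)-\hat\mu^i(x_*)\le\lambda\,\omega_i(2\tau_{i-1})+4r\le2\lambda(4\lambda)^{i-1}w_i(r)+4r\le\tau_i.$$

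So $x_*$ survives. Every survivor then has $\hat\mu^i(x)\ge\hat\mu^i(x_*)-\tau_i$, and hence $\Delta^i(x)\le\tau_i+4r\le2\tau_i$.

It follows that the arms played at radius $r$ have all gaps at most $2\tau_m(2r)\le4(4\lambda)^mw_m(r)$. This also holds in stage 0, where $r>1/2$. Stage $s$ lasts at most $8P_W(\varepsilon)r^{-2}\ln n$ rounds, and $r^{-2}w_m(r)\le2^{s-S}\varepsilon^{-2}w_m(\varepsilon)$. Summing over $s$ gives the second term.

The arm of Step 3 has $\Delta^i\le2\tau_{m-1}(\varepsilon)$ for $i<m$. It has $\Delta^m\le4\varepsilon$ because $x_*$ is still in $W$. This gives the first term. ■

**Proof of Theorem 1.** Let $Y_k$ be the union of the first $k$ sets in (C). By (6), $\Psi_{Y_k}\le c_kf$ for some constants $c_k$. Choose nondecreasing integers $k_j\to\infty$ that grow so slowly that $(4k_j)^mc_{k_j}=O(h(2^{j-1}))$.

In epoch $j$, run GELO with $W=Y_{k_j}$ and $\lambda=k_j$. Choose $\varepsilon>0$ to minimize the bound of Lemma 1 within a factor of two. If this gives $\varepsilon>1$, the bound exceeds $n$ and any play meets it.

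For each $\mu\in\mathcal M(\omega)$, the conditions $x_*\in W$ and $\lambda\ge\lambda_\omega(\mu)$ hold in all but finitely many epochs. Let round $T$ lie in epoch $J$, so that $2^{J-1}\le T$. Up to an additive constant depending on $\mu$, the regret is at most

$$128(4k_J)^m\,\ell_T\sum_{j\le J}\Psi_{Y_{k_J}}(2^j/\ell_T).$$

By (6), the sum is at most a universal constant times $\Psi_{Y_{k_J}}(T/\ell_T)\le c_{k_J}f(T/\ell_T)$. The choice of $k_J$ completes the proof. ■

## 5 Lower Bound

**Theorem 2** *Let $\mathcal X$ be uncountable. If a rate $f$ is attainable on $\mathcal M(\omega)$, then (C) holds.*

**Corollary 1** *Let $\mathcal X$ be uncountable with $d_p<\infty$. Let $\omega_i$ be the power gauge with exponent $\theta_i$, where $\theta_2,\dots,\theta_{m-1}\in(0,1]$ and $\theta_m\in[0,1]$. Put $\pi=\theta_2\cdots\theta_{m-1}$, with $\pi=1$ for $m=2$. The infimum of the $\gamma$ for which $T^\gamma$ is attainable on $\mathcal M(\omega)$ is $\gamma(d_p)$, where*

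$$\gamma(d)=1-\frac{\pi}{d+2+\pi(1-\theta_m)}.$$

**Proof of Corollary 1.** If $P_Y(r)=O(r^{-d})$, then balancing the two terms of (5) gives $\Psi_Y(T)=O(T^{\gamma(d)})$.

Conversely, suppose that $\Psi_Y(T)<CT^{\gamma(d)}$ for all $T\ge1$. Given a small $r$, choose $T$ with $Tr^\pi=CT^{\gamma(d)}$. Any radius at which the expression in (5) is below $CT^{\gamma(d)}$ must be smaller than $r$. The second term is nonincreasing in the radius, so $P_Y(r)r^{\pi\theta_m-2}\le Tr^\pi$. This says that $P_Y(r)=O(r^{-d})$.

Thus (C) holds for $T^{\gamma(d)}$ exactly when $\mathcal X$ is $d$-decomposable. Now apply Theorems 1 and 2, recalling that $\mathcal X$ is not 0-decomposable. ■

The proof of Theorem 2 uses three lemmas, which we reuse in Section 6. The first is a standard exhaustion argument.

**Lemma 2** *Let $\mathcal I$ be a family of subsets of $\mathcal X$ that contains all singletons. If no countable subfamily covers $\mathcal X$, then there is a nonempty $K\subseteq\mathcal X$ none of whose nonempty relatively open subsets belongs to $\mathcal I$. In particular, $K$ has no isolated points.*

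**Proof.** Let $O$ be the union of all open sets that can be covered by countably many members of $\mathcal I$. Since $\mathcal X$ has a countable base, $O$ itself can be so covered. Hence $K=\mathcal X\setminus O$ is nonempty. If $U$ is open and $U\cap K\in\mathcal I$, then $U$ can be so covered, which forces $U\cap K=\emptyset$. ■

Fix such a set $K$ and an algorithm. A **plateau** is a triple $(\mu,U,Z)$ with the following properties.

- Each $\mu^i$ has Lipschitz constant strictly below 1.
- $U$ is an open set that meets $K$, and $\mu$ equals a constant vector $v$ on $U$.
- $Z$ is a finite set of vectors with positive first coordinate. For each arm $x$ there is $\zeta\in Z\cup\{0\}$ with $v-\mu(x)\ge\zeta$.

The last property implies that $v=v(\mu)$. A **$\kappa$-refinement with margin $\zeta$** is a plateau $(\mu',U',Z\cup\{\zeta\})$ such that $\overline{U'}\subseteq U$, $\mu'=\mu$ outside $U$, and $0\le\mu'-\mu\le\kappa$ in every coordinate.

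**Lemma 3** *For every plateau and every $\kappa>0$, there are $c,c',s\in(0,1]$ and a nonempty relatively open $V\subseteq K$ with the following property. Take any horizon $T$, any $r\in(0,s]$ and any $g_2,\dots,g_m\in(0,1]$, and put $g_1=r$. Define $\zeta_\pm\in\mathbb R^m$ by*

$$\zeta^1_\pm=cr,\qquad\zeta^i_\pm=\pm(-1)^{m-i}c\,g_i\quad(i\ge2).$$

*Then there is a $\kappa$-refinement $\mu'$ for which one of the following holds:*

*(+) its margin is $\zeta_+$, and $R(T;\mu')\ge c'g_m\min\{T,P_V(r)/r^2\}$;*

*(−) its margin is $\zeta_-$, and $R(T;\mu')\ge c'g_{m-1}T$.*

**Proof.** *Construction.* Choose distinct $a,b\in U\cap K$. Choose $s\le1$ so that the closed balls $H_a$ and $H_b$ of radius $2s$ around them are disjoint subsets of $U$. Let $V=\{y\in K:\mathcal D(y,b)<s/2\}$. Choose $c\le\min\{1/2,\kappa/3\}$ so small that adding $13c/s$ to the Lipschitz constants of $\mu$ keeps them below 1. Choose $\Lambda\ge0$ with $\zeta^i+\Lambda\zeta^1\ge0$ for all $\zeta\in Z$ and all $i$, and put $c'=c/(4+4\Lambda)$.

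Let $\chi_{u,\varrho}(x)=\min\{1,\max\{0,2-\mathcal D(x,u)/\varrho\}\}$. This function is $1/\varrho$-Lipschitz, equals 1 within distance $\varrho$ of $u$, and vanishes at distance $2\varrho$ or more. Let $u_1,\dots,u_N$ be an $r$-packing of $V$ with $N=P_V(r)$. With $\mathbf 1=(1,\dots,1)$ and $e_1=(1,0,\dots,0)$, define

$$\nu_0=\mu+(c\mathbf 1+\zeta_+)\chi_{a,s}+c\mathbf 1\chi_{b,s},\qquad\nu_l=\nu_0+2cr\,e_1\chi_{u_l,r/5}\quad(1\le l\le N).$$

The sets $\{\chi_{u_l,r/5}>0\}$ are disjoint and lie within distance $s$ of $b$. Each coordinate of $\nu_l-\mu$ lies in $[0,3c]$ and is $13c/s$-Lipschitz.

On a small open ball around $a$, $\nu_0$ equals $v_0=v+c\mathbf 1+\zeta_+$. For $l\ge1$, on a small open ball around $u_l$, $\nu_l$ equals $v_l=v+c\mathbf 1+2cr\,e_1=v_0+\zeta_-$. Moreover, we have the following lower bounds.

| | $x\in H_a$ | $x\in U\setminus H_a$ | $x\notin U$ |
|---|---|---|---|
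| $v_0-\nu_0(x)\ge$ | $0$ | $\zeta_+$ | $v-\mu(x)+c\mathbf 1+\zeta_+$ |
| $v_l-\nu_l(x)\ge$ | $\zeta_-$ | $0$ | $v-\mu(x)$ |

Since $c\mathbf 1+\zeta_+\ge0$, the instance $\nu_0$ is a $\kappa$-refinement with margin $\zeta_+$. Each $\nu_l$ with $l\ge1$ is one with margin $\zeta_-$.

*Regret.* Arms outside $U$ may have negative gaps, but adding $\Lambda\Delta^1$ cancels them. Note that $\zeta_+^m=cg_m$ and $\zeta_-^{m-1}=cg_{m-1}$. The table gives

$$\Delta^m(x)+\Lambda\Delta^1(x)\ge cg_m\,\mathbb I(x\notin H_a)\quad\text{under }\nu_0,$$

$$\Delta^{m-1}(x)+\Lambda\Delta^1(x)\ge cg_{m-1}\,\mathbb I(x\in H_a)\quad\text{under }\nu_l.$$

Let $Q$ be the number of rounds played outside $H_a$. Summing over the rounds,

$$R(T;\nu_0)\ge4c'g_m\,\mathrm E_0Q,\qquad R(T;\nu_l)\ge4c'g_{m-1}(T-\mathrm E_lQ).$$

If $\mathrm E_0Q\ge\frac14\min\{T,N/r^2\}$, then (+) holds. Otherwise, choose $l$ such that $\{\chi_{u_l,r/5}>0\}$ is played at most $\mathrm E_0Q/N$ times in expectation under $\nu_0$. The divergence from $\nu_0$ to $\nu_l$ is at most $2c^2r^2\,\mathrm E_0Q/N\le1/8$. Pinsker's inequality gives $\mathrm E_lQ\le\mathrm E_0Q+T/4\le T/2$, so (−) holds. ■

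**Lemma 4** *Start from the plateau $(0,\mathcal X,\emptyset)$. At step $k\ge1$, take a horizon $T_k$ and a $\kappa_k$-refinement $\mu_k$ of the current plateau, with margin $\zeta_k$. Here $\kappa_1=1$ and*

$$\kappa_{k+1}=\tfrac12\min\Big\{\kappa_k,\ \frac1{T_k(1+\sqrt{mT_k})}\Big\}.$$

*Then $\mu_k$ converges uniformly to an instance $\mu_\infty$. Each gap vector of $\mu_\infty$ is at least $0$ or at least some $\zeta_k$. Moreover, $R(T_k;\mu_\infty)\ge R(T_k;\mu_k)-1$ for all $k$.*

**Proof.** The limit exists, lies in $\mathcal L^m$ and satisfies $\|\mu_\infty-\mu_k\|\le2\kappa_{k+1}$. The values $v(\mu_k)$ increase coordinatewise to some $v_\infty$. By compactness, the open sets $U_k$ of the plateaus have a nonempty intersection, on which $\mu_\infty=v_\infty$.

If $x\notin U_k$, then $v_\infty-\mu_\infty(x)\ge v(\mu_k)-\mu_k(x)$. This shows that $v_\infty=v(\mu_\infty)$ and proves the claim about gap vectors. The regret bound follows from $v_\infty\ge v(\mu_k)$ and (3). ■

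**Proof of Theorem 2.** Suppose that (C) fails. Let $\mathcal I$ consist of the singletons and the nonempty sets $Y$ with $\Psi_Y=O(f)$. A countable cover of the uncountable space $\mathcal X$ by members of $\mathcal I$ would use a set of the second kind. All singletons would then be of the second kind too, and (C) would hold. So Lemma 2 applies.

Use Lemma 3 with $g_i=w_i(r)$. If coordinate $i$ of $\zeta_\pm$ is negative, then coordinate $i-1$ equals $cg_{i-1}$, and $\omega_i(cg_{i-1})\ge cg_i$ by concavity. Hence both margins obey $(\omega,1)$.

The gauge $w_{m-1}$ is continuous, and $Tw_{m-1}(s)\ge Ts\ge s\Psi_V(T)$. So for any $T$ we can choose $r\in(0,s]$ with $Tw_{m-1}(r)=s\Psi_V(T)/2$. Then (5) gives $P_V(r)w_m(r)/r^2\ge\Psi_V(T)/2$. As $w_m\ge w_{m-1}$, both alternatives of Lemma 3 give

$$R(T;\mu')\ge c's\,\Psi_V(T)/2.$$

Since $V\notin\mathcal I$, the ratio $\Psi_V(T)/f(T)$ is unbounded. At step $k$ of Lemma 4 we may therefore choose $T_k$ with $R(T_k;\mu_k)\ge kf(T_k)$. The limit has $\lambda_\omega(\mu_\infty)\le1$, and its regret is not $O(f)$. ■

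## 6 Parameter-free Lexicographic Lipschitz Bandits

We now assume only that $\mu\in\mathcal M_\theta$ for some unknown $\theta\in(0,1]$. Throughout this section, $m\ge3$, $\varphi=\varphi_m$ is given by (2), and

$$A=\lfloor(m-1)/2\rfloor,\qquad B=\lfloor(m-2)/2\rfloor,\qquad q=d+2.$$

Then $A+B=m-2$ and $\varphi^2=(m-2)\varphi+A$. These give the identities that determine $\varphi$:

$$\theta'=\theta^{1+1/\varphi}\quad\Longrightarrow\quad\theta^B(\theta')^A=\theta^\varphi\quad\text{and}\quad\theta^{B+1}(\theta')^A=(\theta')^\varphi.\tag{8}$$

### 6.1 Algorithm

The same data may be consistent with one arm being optimal under a large exponent and another under a small one. The algorithm does not choose between these explanations. It looks for arms that are acceptable under all of them, with a tolerance that depends on the exponent.

After a call $\mathrm{Estimate}(Y,r)$, define the estimated shortfall of $x$ against $y$ in the first $i$ objectives by

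$$G_i(x,y)=\min\Big\{1,\ \max\big\{r,\ \max_{j\le i}(\hat\mu^j(y)-\hat\mu^j(x))\big\}\Big\},$$

and write $G=G_m$. This function satisfies the triangle inequality. Given $L\ge1$, call $x\in Y$ a **$\theta$-candidate** if, for all $y\in Y$,

$$G_1(x,y)\le Lr\qquad\text{and}\qquad G_i(x,y)\le L\,G_{i-1}(y,x)^\theta\quad(2\le i\le m).\tag{9}$$

Let $\mathcal C$ be the set of arms that are $\theta$-candidates for some $\theta\in(0,1]$. For $x\in\mathcal C$, let $\theta(x)$ be the largest such exponent, and define its tolerance by $\rho(x)=L^mr^{\theta(x)^\varphi}$.

If $\mathcal X$ is $d$-decomposable, it is the union of nonempty sets $Y_1\subseteq Y_2\subseteq\cdots$ with $P_{Y_j}(r)\le jr^{-d}$ for $r\le1$. To obtain them, start from one point and add the sets of the decomposition slowly enough. Finally, put $\beta(t)=(1-t/q)/q$.

**Algorithm 2** Tournament Selection under Lexicographic Ordering (TSLO), epoch $j$

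1. Set $n=2^j$, $Y=Y_j$ and $L=j$.
2. For $r=1,\frac12,\frac14,\dots$:
   - Run $\mathrm{Estimate}(Y,r)$ and compute $\mathcal C$. If $\mathcal C$ is empty, finish the epoch with any arm.
   - Set $\hat\theta=\max_{x\in\mathcal C}\theta(x)$. If $r\le n^{-\beta(\hat\theta)}$, leave the loop.
3. Set $W=\{x\in\mathcal C:G(x,y)\le8L\rho(y)\text{ for all }y\in\mathcal C\}$.
4. Run GELO on $W$ with linear gauges, $\lambda=L$ and $\varepsilon=n^{-1/q}$.

Lemmas 6 and 7 below show that $W$ is nonempty.

**Theorem 3** *Let $m\ge3$ and let $\mathcal X$ be $d$-decomposable. On every $\mu\in\mathcal M_1$, TSLO has regret $\widetilde O(T^{(d+1)/(d+2)})$. For every $\theta\in(0,1)$ and every $\mu\in\mathcal M_\theta$, it has regret $\widetilde O(T^{1-\alpha(\theta)})$, where*

$$\alpha(\theta)=\frac{\theta^{\varphi}}{d+2}\Big(1-\frac{\sqrt\theta}{d+2}\Big).$$

**Theorem 4** *Let $m\ge3$, and suppose that $\mathcal X$ is not $d$-decomposable. Let $\theta\in(0,1)$ and $\theta'=\theta^{1+1/\varphi}$. No algorithm attains both $T^{1-\theta^\varphi/(d+2)}$ on $\mathcal M_\theta$ and $T^{1-(\theta')^\varphi/(d+2)}$ on $\mathcal M_{\theta'}$.*

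**Remark 2** Let $\mathcal X$ be uncountable with $d_p<\infty$. Theorem 3 applies to every $d>d_p$. Theorem 4 applies to every $d<d_p$ and to $d=0$. Consider all functions $\alpha$ for which a single algorithm attains $T^{1-\alpha(\theta)}$ on every $\mathcal M_\theta$. The two theorems give

$$\sup_\alpha\ \liminf_{\theta\to0}\frac{\alpha(\theta)}{\theta^{\varphi_m}}=\frac1{d_p+2}.$$

When $\theta$ is known, Corollary 1 gives the same formula with $m-2$ in place of $\varphi_m$.

### 6.2 Analysis

We first check that the optimal arm is a candidate.

**Lemma 5** *Let $\mu\in\mathcal M_\theta$ have trade-off constant $\lambda$. Suppose that (7) holds on $Y$, $x_*\in Y$ and $L\ge5\lambda+4$. Then $x_*$ is a $\theta$-candidate, and $\max_{j\le i}\Delta^j(y)\le5G_i(y,x_*)$ for all $y\in Y$ and all $i$.*

**Proof.** The last claim is trivial if $G_i(y,x_*)=1$. Otherwise, (7) gives $\Delta^j(y)\le G_i(y,x_*)+4r\le5G_i(y,x_*)$ for $j\le i$.

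Next, $G_1(x_*,y)\le4r$. For $2\le j\le i$, Eqs. (4) and (7) give

$$\hat\mu^j(y)-\hat\mu^j(x_*)\le4r+\lambda\big(5G_{i-1}(y,x_*)\big)^\theta.$$

Since $r\le G_{i-1}(y,x_*)^\theta$, condition (9) follows. ■

Say that $x$ **serves** $y$ if $G(x,y)\le\rho(y)$. Every candidate serves itself. The next lemma is the key step. The trade-off conditions of two candidates apply alternately, and $\varphi$ balances the two resulting bounds.

**Lemma 6** *If $x$ is a $\theta$-candidate and $y$ is a $\theta'$-candidate, then*

$$G_m(x,y)\le L^mr^{\theta^{B+1}(\theta')^A},\qquad G_{m-1}(y,x)\le L^mr^{\theta^B(\theta')^A}.\tag{10}$$

*Consequently, of any two arms in $\mathcal C$, at least one serves the other.*

**Proof.** Apply (9) alternately to $x$ and $y$. Induction on $i$ gives

$$G_i(x,y)\le L^i\,r^{\theta^{\lfloor i/2\rfloor}(\theta')^{\lfloor(i-1)/2\rfloor}},$$

together with the same bound with $(x,\theta)$ and $(y,\theta')$ exchanged. This proves (10).

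Now take $x,y\in\mathcal C$, labelled so that $\hat\mu^m(x)\le\hat\mu^m(y)$. Then $G(y,x)=G_{m-1}(y,x)$. Put $\theta=\theta(x)$ and $\theta'=\theta(y)$.

If $\theta'\ge\theta^{1+1/\varphi}$, then (8) gives $\theta^B(\theta')^A\ge\theta^\varphi$, so $y$ serves $x$. Otherwise $\theta>(\theta')^{\varphi/(\varphi+1)}$. Then (8) gives $\theta^{B+1}(\theta')^A\ge(\theta')^\varphi$, so $x$ serves $y$. ■

We pass from pairs to all candidates by a multiscale version of Landau's (1953) observation that some vertex of a tournament reaches every other vertex in two steps.

**Lemma 7** *If $\mathcal C$ is nonempty, then some $x\in\mathcal C$ satisfies $G(x,y)\le8\rho(y)$ for all $y\in\mathcal C$.*

**Proof.** The estimate $\hat\mu$ takes finitely many values, so we may assume that $\mathcal C$ is finite. Split it into levels $\mathcal C_l=\{y:2^{l-1}<\rho(y)\le2^l\}$, $l\in\mathbb Z$.

In each nonempty level, choose a leader $z_l$ that serves the most members of that level. Every $y\in\mathcal C_l$ is served by some member of $\mathcal C_l$ that $z_l$ serves. Otherwise, by Lemma 6, $y$ would serve all those members as well as itself, and so would serve more members than $z_l$. Hence $G(z_l,y)\le2^{l+1}$ for $y\in\mathcal C_l$.

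Let $x=z_{l_0}$ be the highest leader that serves all lower leaders. The lowest leader qualifies, so $x$ exists. We claim that $G(x,z_l)\le2^{l+1}$ for every leader. This is clear for $l\le l_0$. If $l>l_0$, then $z_l$ fails to serve some $z_{l'}$ with $l'<l$, so $z_{l'}$ serves $z_l$. By induction on $l$,

$$G(x,z_l)\le G(x,z_{l'})+G(z_{l'},z_l)\le2^{l'+1}+2^l\le2^{l+1}.$$

Therefore $G(x,y)\le2^{l+2}\le8\rho(y)$ for every $y\in\mathcal C_l$. ■

**Proof of Theorem 3.** Fix $\theta\in(0,1]$ and $\mu\in\mathcal M_\theta$. After finitely many epochs, Lemma 5 applies to every iteration of Step 2 in a clean epoch. It suffices to bound the regret of one such epoch and then sum a geometric series.

*Exploration.* In every iteration $\hat\theta\ge\theta$, and $\beta$ is decreasing. So every radius used in Step 2 exceeds $n^{-\beta(\theta)}/2$. An iteration lasts at most $8Lr^{-q}\ln n$ rounds. Step 2 therefore lasts $\widetilde O(n^{1-\theta/q})$ rounds, which is within both claimed bounds.

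*Arms in $W$.* Step 4 plays only arms of $W$. Let $r\le n^{-\beta(\hat\theta)}$ be the final radius of Step 2, and let $x\in W$. Put $t_0=\theta^{\varphi/(\varphi+1)}$, so that $\theta\le t_0\le\sqrt\theta$. We claim that

$$G(x,x_*)\le9L^{m+1}n^{-\theta^\varphi\beta(t_0)}.\tag{11}$$

If $\hat\theta\le t_0$, this follows from $G(x,x_*)\le8L\rho(x_*)\le8L^{m+1}r^{\theta^\varphi}$.

If $\hat\theta>t_0$, take $y\in\mathcal C$ with $\theta(y)=\hat\theta$. The definition of $W$ and (10) give

$$G(x,x_*)\le G(x,y)+G(y,x_*)\le8L^{m+1}r^{\hat\theta^\varphi}+L^mr^{\hat\theta^{B+1}\theta^A}.$$

For $p\ge1$, the function $t^p\beta(t)$ is nondecreasing on $[0,1]$, because $q\ge2$. Also $t_0^{B+1}\theta^A=\theta^\varphi$ by (8). Hence both $\hat\theta^\varphi\beta(\hat\theta)$ and $\hat\theta^{B+1}\theta^A\beta(\hat\theta)$ are at least $\theta^\varphi\beta(t_0)$. This proves (11).

We have $\theta^\varphi\beta(t_0)\ge\theta^\varphi\beta(\sqrt\theta)=\alpha(\theta)$. By Lemma 5, every gap of every arm in $W$ is at most $45L^{m+1}n^{-\alpha(\theta)}$. This proves the bound for $\theta<1$.

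*The case $\theta=1$.* We show that $x_*\in W$. Let $y\in\mathcal C$, and suppose that $x_*$ does not serve $y$. Then $y$ serves $x_*$ by Lemma 6, so (9) gives

$$G(x_*,y)\le L\,G(y,x_*)\le L\rho(x_*)=L^{m+1}r\le L\rho(y).$$

Thus $x_*\in W$. Lemma 1 now bounds the regret of Step 4 by $\widetilde O(n\varepsilon+\varepsilon^{-d-1})=\widetilde O(n^{1-1/q})$. ■

**Proof of Theorem 4.** Apply Lemma 2 to the family of sets $Y$ with $P_Y(r)=O(r^{-d})$. In Lemma 3, take

$$g_i=g_{i-1}^{\theta}\ \text{ if }m-i\text{ is even},\qquad g_i=g_{i-1}^{\theta'}\ \text{ if }m-i\text{ is odd}.$$

By (8), $g_{m-1}=r^{\theta^B(\theta')^A}=r^{\theta^\varphi}$ and $g_m=r^{(\theta')^\varphi}$.

The negative coordinates of $\zeta_+$ are those $i\ge2$ with $m-i$ odd, and each follows a coordinate equal to $cg_{i-1}$. So $\zeta_+$ obeys (4) with exponent $\theta'$ and $\lambda=1$. Likewise, $\zeta_-$ obeys (4) with exponent $\theta$ and $\lambda=1$. Since $\theta'<\theta$, it does so with exponent $\theta'$ as well.

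Put $T=\lfloor P_V(r)/r^2\rfloor$. Since $P_V(r)\ne O(r^{-d})$, we can choose $r\le s$ to make $Tr^q$ arbitrarily large. The two alternatives of Lemma 3 read

$$(+)\quad R(T;\mu')\ge c'\,(Tr^q)^{(\theta')^\varphi/q}\;T^{1-(\theta')^\varphi/q},$$

$$(-)\quad R(T;\mu')\ge c'\,(Tr^q)^{\theta^\varphi/q}\;T^{1-\theta^\varphi/q}.$$

At step $k$ of Lemma 4, choose $r$ so that both prefactors are at least $k$.

If (+) occurs infinitely often, then $\mu_\infty\in\mathcal M_{\theta'}$ and its regret is not $O(T^{1-(\theta')^\varphi/q})$. Otherwise, only finitely many margins have the form $\zeta_+$. Each has a positive first coordinate, so it obeys (4) with exponent $\theta$ and some finite $\lambda$. Then $\mu_\infty\in\mathcal M_\theta$, and its regret is not $O(T^{1-\theta^\varphi/q})$. ■

## 7 Further Discussion

### 7.1 Necessity of a Trade-off

The classes $\mathcal M(\omega)$ might seem to be one convenient choice among many. The next theorem shows that they are unavoidable.

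**Theorem 5** *Let $m\ge3$, and let $\mathcal F\subseteq\mathcal L^{m-1}$ be a countable union of closed sets. Some rate $f(T)=o(T)$ is attainable on $\mathcal F\times\mathcal L$ if and only if $\mathcal F\times\mathcal L\subseteq\mathcal M(\omega)$ for some profile $\omega$.*

**Proof.** For any profile, $w_{m-1}(r)\to0$ as $r\to0$, so $\Psi_{\mathcal X}(T)=o(T)$. Theorem 1 with $f=1+\Psi_{\mathcal X}$ and a sufficiently slow $h$ gives a sublinear rate.

Conversely, suppose that an algorithm attains $f$ on $\mathcal F\times\mathcal L$, with $\epsilon_T=f(T)/T\to0$. Extend each $\nu\in\mathcal F$ to the instance

$$\bar\nu=\Big(\nu^1,\dots,\nu^{m-1},\ -\tfrac1{m-1}\textstyle\sum_{i<m}\nu^i\Big).$$

On $\bar\nu$ we have $\sum_{i<m}R^i+(m-1)R^m=0$. The upper bounds on the regrets therefore imply lower bounds, and

$$\|M_T(\bar\nu)-v(\bar\nu)\|\le2mC_{\bar\nu}\,\epsilon_T.$$

We now use a standard argument on this mode of convergence (cf. Császár and Laczkovich, 1979). By the Arzelà–Ascoli theorem, $\mathcal F$ is an increasing union of compact sets $\mathcal F_k$. Define

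$$\mathcal E_k=\{\nu\in\mathcal F_k:\|M_T(\bar\nu)-M_S(\bar\nu)\|\le k(\epsilon_T+\epsilon_S)\text{ for all }S,T\}.$$

These sets cover $\mathcal F$, and they are compact by (3). On $\mathcal E_k$ the convergence $M_T(\bar\nu)\to v(\bar\nu)$ is uniform, so the value is continuous there.

Let $\eta_k(s)$ be the supremum of $\max\{0,-\Delta^i(x)\}$ over all $\nu\in\mathcal E_k$, all $2\le i<m$ and all $x$ with $\max_{j<i}\Delta^j(x)\le s$. Set $\eta_k=0$ if $\mathcal E_k$ is empty. Then $\eta_k(s)\to0$ as $s\to0$. Otherwise, compactness and the continuity of the value would give $\nu$, $i$ and $x$ with $\Delta^j(x)\le0$ for all $j<i$ and $\Delta^i(x)<0$. This contradicts the optimality of $x_*$.

The function $\eta=\sum_{k\ge1}2^{-k}\eta_k$ is nondecreasing, is at most 1 and tends to 0 at 0. Hence

$$\omega_0(s)=\min\Big\{1,\ \inf_{0<t\le1}\big(\eta(t)+s/t\big)\Big\}$$

is a continuous gauge with $\omega_0\ge\eta$. Take $\omega_i=\omega_0$ for $i<m$ and $\omega_m=\mathbb I(s>0)$. Then $\lambda_\omega\le2^k$ on $\mathcal E_k\times\mathcal L$. ■

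### 7.2 Analytic Payoffs

The Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) concerns continuous subanalytic functions $F$ and $H$ on a compact subanalytic set. If $F$ vanishes wherever $H$ does, then $|F|\le\lambda|H|^\theta$ for some $\lambda,\theta>0$.

Take $F=\max\{0,-\Delta^i\}$ and $H=\max_{j<i}\Delta^j$. The vanishing condition is then a consequence of lexicographic optimality. So every instance with real-analytic or semialgebraic payoffs on a closed cube belongs to some $\mathcal M_\theta$. By Theorem 3, TSLO has a regret exponent below 1 on each of them, with no information about the payoffs beyond the Lipschitz condition.

## 8 Conclusion and Future Work

We studied lexicographic Lipschitz bandits whose local trade-off may be infinite. A trade-off gauge is necessary for a sublinear rate, in the sense of Theorem 5. Given the gauges, condition (C) determines the attainable rates on every uncountable compact space, up to logarithmic factors. For power gauges with an unknown exponent, the optimal power of $\theta$ rises from $m-2$ to $\varphi_m$.

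Several questions remain open. The exponents in Theorems 3 and 4 differ by the factor $1-\sqrt\theta/(d+2)$, so the exact frontier at intermediate $\theta$ is undetermined. Our bounds do not track the dependence on $\lambda$ or on a zooming dimension, and our algorithms assume that packings of subsets can be computed. Finally, the hard instances are only Lipschitz, so smoother payoffs may admit better rates.
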